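# Conditional mean residual life estimation under the Hall–Wellner constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum contrast estimator of Brunel and Comte need not be a mean residual life (MRL) function. We ask what is lost when their contrast is minimised only over the genuine MRL functions in their piecewise polynomial models. We work with uncensored data on a compact set, under boundedness conditions and a bounded conditional second moment, and we assume no smoothness in time. Let $d$ be the number of covariates and $\alpha$ the Hölder regularity in the covariates. We prove that the constrained models keep the usual order of uniform approximation if and only if $d=1$ or $\alpha\le4$. In these cases, a penalised estimator that is always an MRL function adaptively attains the squared risk $n^{-2\alpha/(2\alpha+d)}$. For $d=1$, this also holds on Besov classes. For $d\ge2$, the constrained estimators lose a power of $n$ in the worst case, however the model is selected, on Hölder classes with $\alpha>10$ and on Besov classes with $\alpha>5$. On Hölder classes, the fraction of the regularity that is lost tends to one half as $\alpha\to\infty$.

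**Keywords:** Gaussian quadrature; mean residual life; model selection; shape-preserving approximation; survival analysis

**MSC:** 62G05; 62N02; 41A29

## 1. Introduction

A patient who asks about life expectancy at two successive visits should get consistent answers: having survived in the meantime cannot lower the expected age at death. Let $Y$ be a lifetime and $X\in\mathbb R^d$ a covariate, and consider the conditional mean residual life (MRL)

$$e(y|x)=\mathbb E(Y-y\mid Y>y,X=x).$$

The consistency requirement is that

$$v(x,y)=y+e(y|x)\quad\text{is nondecreasing in }y.\tag{1}$$

Hall and Wellner (1981) showed that (1), together with positivity and mild regularity conditions, characterises MRL functions. An estimate that violates it corresponds to no lifetime distribution.

Brunel and Comte (2011) estimate $e$ by minimising a regression-type contrast over tensor products of piecewise polynomial spaces. In their method the time direction is free: the space in $y$ is taken as large as possible, and the rate depends only on the regularity in $x$. Their estimator can violate (1). Since the constraint is convex, the obvious remedy is to add it to the minimisation. Does the time direction then remain free?

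Valid estimators can be obtained in other ways. McLain and Ghosh (2011) plug in estimated survival functions, and Hall, Wolff and Yao (1999) use nonnegative weights to estimate a conditional distribution. Positive linear schemes, however, saturate at regularity two (Korovkin 1960). One may also monotonise a preliminary estimator (Chernozhukov, Fernández-Val and Galichon 2009), which preserves its accuracy but leaves the model. Ren, Madrid Padilla and Madrid Padilla (2026) give recent rates for a monotone version of a neural network estimator. Constraints are imposed within the model in noncrossing quantile regression (Bondell, Reich and Wang 2010), where the asymptotic theory concerns a correctly specified linear model. These works do not determine the bias that the constraint creates in a growing model.

This bias is governed by the following problem. The functions $v(\cdot,y)$ form a pointwise ordered family, and we must approximate all of them by polynomials that are ordered in the same way. Classical shape-preserving approximation (see Kopotun, Leviatan, Prymak and Shevchuk 2011) deals instead with one function whose shape in the variable of approximation is prescribed.

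Our main tool is a Whitney-type inequality for ordered families, with a constant independent of the size of the family. It holds for every degree in one variable, and up to degree three in any number of variables. We derive it by duality from a Lipschitz choice of representing measures in the truncated moment problem. We then show that, in two or more variables, the usual order of uniform approximation fails at every Hölder regularity above four, whatever the degree of the polynomials. To our knowledge, both results are new. The threshold recalls the theorem of Fefferman and Phong (1978) that nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions, and our induction on the dimension is modelled on theirs.

Section 2 defines the estimator. Section 3 contains the oracle inequality, the approximation results and the rates. Section 4 gives two examples, and the proofs are gathered in Section 5.

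## 2. Estimation strategy

### 2.1. The contrast and the constraint

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$. We estimate $e$ on $A=A_1\times A_2=[0,1)^d\times[0,\tau)$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\mathbb L^2$ and supremum norms on $A$. For $T$ supported in $A$, the contrast of Brunel and Comte (2011) is

$$\Gamma_n(T)=\frac1n\sum_{i=1}^n\int_0^\tau\big[T^2(X_i,y)-2(Y_i-y)T(X_i,y)\big]\mathbf 1_{\{Y_i>y\}}\,dy .$$

We call $T$ *admissible* if it is bounded and bounded below by a positive constant on $A$, and if $y\mapsto y+T(x,y)$ is nondecreasing and right-continuous for each $x\in A_1$. Continue such a $T(x,\cdot)$ by the constant $T(x,\tau-)$. By the Hall–Wellner characterisation,

$$\bar F_T(y|x)=\frac{T(x,0)}{T(x,y)}\exp\Big(-\int_0^y\frac{du}{T(x,u)}\Big)\tag{2}$$

is then a survival function with MRL $T(x,\cdot)$.

### 2.2. Assumptions and collections of models

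We use the following assumptions.

- **(A1)** $X$ has a density $f_X$. On $A_1$, $f_X(x)\le f_1$ and $f_X(x)\,\mathbb P(Y\ge\tau\mid X=x)\ge\bar F_0>0$.
- **(A2)** $\underline e\le e\le\bar e$ on $A$, where $0<\underline e<\bar e<\infty$.
- **(A3)** $\mathbb E(Y^2\mid X=x)\le\sigma^2$ on $A_1$.

A lower bound as in (A2) is automatic if (A1) holds for some $\tau'>\tau$. We assume no lower bound on the hazard rate.

Fix a degree $r$. The *cells* of level $m$ are the half-open dyadic subcubes of $A_1$ of side $2^{-m}$. Let $F_m$ be the space of functions that are polynomials of total degree at most $r$ on each cell. Its dimension is $D_m\asymp2^{md}$. Its orthonormal bases satisfy $\sum_j\varphi_j^2\le\phi_1D_m$, where $\phi_1$ depends only on $r$ and $d$.

Let $\mathcal H_n$ be the space of functions that are affine on each of $n$ equal half-open subintervals of $A_2$. Set

$$S_m=F_m\otimes\mathcal H_n,\qquad S_m^+=\{T\in S_m:\ T\text{ is admissible and }T\ge1/n\},$$

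for $m\in\mathcal M_n=\{m:D_m\le n/\log^2n\}$. The set $S_m^+$ is closed and convex.

### 2.3. Definition of the estimator

Let $\Omega_n$ be the event that

$$\frac1n\sum_{i=1}^nt^2(X_i)\mathbf 1_{\{Y_i\ge\tau\}}\ge\frac{\bar F_0}2\int_{A_1}t^2\quad\text{for all }t\in F_m,\ m\in\mathcal M_n.$$

On $\Omega_n$, the quadratic part of $\Gamma_n$ is positive definite on $S_m$, and we put $\hat e_m=\arg\min_{T\in S_m^+}\Gamma_n(T)$. Outside $\Omega_n$, we put $\hat e_m=1$. The final estimator is $\tilde e=\hat e_{\hat m}$, where $\hat m$ minimises $\Gamma_n(\hat e_m)+\mathrm{pen}(m)$ over $\mathcal M_n$, with

$$\mathrm{pen}(m)=\frac{16\phi_1\tau\hat s^2}{\bar F_0}\frac{D_m}n,\qquad \hat s^2=\bar e^2+\frac1n\sum_{i=1}^nY_i^2\mathbf 1_{\{X_i\in A_1\}}.$$

The estimator is admissible for every sample. It uses the bounds $\bar F_0$ and $\bar e$, which we take as known, but not the regularity of $e$.

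## 3. Oracle inequality and rates of convergence

### 3.1. MISE bound

The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $n$, $m$ or the particular law.

**Theorem 3.1.** *Under (A1)–(A3), for $n$ large enough,*

$$\mathbb E\|\tilde e-e\|^2\le C\inf_{m\in\mathcal M_n}\Big(\inf_{T\in S_m^+}\|T-e\|^2+\frac{D_m}n\Big)+C\frac{\log n}n.$$

*The same holds if $S_m^+$ is replaced by $S_m$, both in the estimator and in the bound.*

The variance term is the same with or without the constraint. It remains to study the bias.

### 3.2. Bias of the constrained models

Let $\mathcal P_\rho$ be the space of polynomials of total degree at most $\rho$, and let $J=[0,1]^d$.

**Proposition 3.1.** *Consider either of the following cases:*

- *(a) $d=1$, $\rho\ge1$, $q=\rho-1$ and $B=J$;*
- *(b) $d\ge2$, $1\le\rho\le3$, $q=1$, and $B\supset J$ is a sufficiently large closed ball, depending only on $d$.*

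*Let $(f_y)$ be a family in $C^q(B)$, indexed by a totally ordered set, with $f_y\le f_{y'}$ on $B$ whenever $y\le y'$. Then there exist $p_y\in\mathcal P_\rho$ such that $p_y\le p_{y'}$ on $J$ whenever $y\le y'$, and*

$$\sup_J|f_y-p_y|\le C(d,\rho)\min_{P\in\mathcal P_\rho}\|f_y-P\|_{C^q(B)}\quad\text{for every }y.$$

The error for each member of the family is thus controlled by the regularity of that member alone.

We use two classes of conditional MRL functions. Neither involves any smoothness in $y$.

- The Hölder class $\mathcal C^\alpha(L)$ consists of those $e$ that are defined, and satisfy the bounds of (A2), for $x\in\mathcal O=(-1,2)^d$, and have the following regularity. With $\rho=\lceil\alpha\rceil-1$, for each $y\in A_2$, the derivatives of $e(y|\cdot)$ of orders $1,\dots,\rho$ are bounded by $L$, and those of order $\rho$ are $(\alpha-\rho)$-Hölder with constant $L$.
- The Besov class $\mathcal B^\alpha(L)$ consists of those $e$ that satisfy (A2) and $\|\Delta_u^{\lfloor\alpha\rfloor+1}e\|\le L|u|^\alpha$ for all $u\in\mathbb R^d$. The difference acts on $x$, and the norm is taken over the part of $A$ where it is defined. This is the covariate part of the anisotropic condition of Brunel and Comte (2011).

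Let $V_m$ be the set of all admissible $T$ with $T(\cdot,y)\in F_m$ for each $y$, so that the time direction is unrestricted. Define

$$b_m(\alpha)=\sup_{e\in\mathcal C^\alpha(L)}\ \inf_{T\in V_m}\|T-e\|_\infty .$$

For $\alpha>4$, put

$$g(\alpha)=\max_k\frac{(\alpha-2k)(K-\alpha)}{2k^2+K-\alpha},\qquad K=2k^2-k+1,\tag{3}$$

where the maximum is over the integers $k\ge2$ with $2k<\alpha<K$. Such integers exist, because the intervals $(4,7),(6,16),(8,29),\dots$ cover $(4,\infty)$. We check in Section 5.6 that

$$0<g(\alpha)<\alpha/2,\qquad g(\alpha)>1\ \text{ for }\alpha>10,\qquad g(\alpha)=\alpha/2+O(\alpha^{2/3}).\tag{4}$$

**Theorem 3.2.** *Let $\alpha,L>0$ and $r>\alpha-1$.*

*(i) If $d=1$ or $\alpha\le4$, then $b_m(\alpha)\le C2^{-m\alpha}$.*

*(ii) If $d\ge2$ and $\alpha>4$, then, for $m$ large enough,*
$$c\,2^{-m(\alpha-g(\alpha))}\le b_m(\alpha)\le C\,2^{-m\max(4,\alpha/2)}.$$

*(iii) If $d=1$ and $e\in\mathcal B^\alpha(L)$, then $\inf_{T\in V_m}\|T-e\|\le C2^{-m\alpha}$.*

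*All the upper bounds are achieved by functions $T\ge\underline e/2$.*

Hence $b_m(\alpha)=O(2^{-m\alpha})$ if and only if $d=1$ or $\alpha\le4$. Raising the degree $r$ does not remove the loss in (ii). By (4), both exponents in (ii) are equivalent to $\alpha/2$ as $\alpha\to\infty$.

### 3.3. Rates of convergence

**Corollary 3.1.** *Assume (A1)–(A3) and $r>\alpha-1$. Suppose that $e\in\mathcal C^\alpha(L)$ with $d=1$ or $\alpha\le4$, or that $e\in\mathcal B^\alpha(L)$ with $d=1$. Then, uniformly over these laws,*

$$\mathbb E\|\tilde e-e\|^2=O\big(n^{-2\alpha/(2\alpha+d)}\big).$$

*For $e\in\mathcal C^\alpha(L)$ with $d\ge2$ and $\alpha>4$, the same bound holds with $\max(4,\alpha/2)$ in place of $\alpha$.*

The displayed rate is the optimal rate of $d$-dimensional regression (Stone 1982). For $d=1$, Brunel and Comte (2011) obtain it without the constraint, assuming $\alpha>1/2$, regularity greater than one in $y$, and a finite sixth moment.

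With several covariates, the constraint can slow the estimator down.

**Theorem 3.3.** *Let $d\ge2$, $L>0$ and $r>\alpha-1$. Consider either*

- *the class $\mathcal C^\alpha(L)$ with $\alpha>10$, and $\beta=\alpha+1-g(\alpha)$; or*
- *the class $\mathcal B^\alpha(L)$ with $\alpha>5$, and $\beta=\alpha-g(\alpha-1)$.*

*In both cases $\beta<\alpha$. There are laws $\mathbb P_n$, with $e$ in the class, $X$ uniform on $A_1$, and (A1)–(A3) satisfied with fixed constants, such that*

$$\mathbb P_n\Big(\min_{m\in\mathcal M_n}\|\hat e_m-e\|^2\ge c\,n^{-2\beta/(2\beta+d)}\Big)\longrightarrow1.$$

**Remark 3.1.** Theorem 3.3 is not a minimax lower bound. By Theorem 3.1 and the usual approximation bounds (DeVore and Popov 1988), the unconstrained estimator attains $n^{-2\alpha/(2\alpha+d)}$ on both classes. So does its projection, for each $x$ separately, onto the convex set of admissible functions in $\mathcal H_n$ that are at least $1/n$. This projection is in general no longer in $S_m$. In the setting of Theorem 3.3, fitting first and correcting afterwards is therefore better, by a power of $n$, than fitting under the constraint.

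**Remark 3.2.** The threshold $\alpha=4$ is exact for uniform approximation. For $d\ge2$, we have not determined the exact exponent in Theorem 3.2(ii), nor the exact thresholds for the integrated risk.

## 4. Examples and illustrations

### 4.1. An unconstrained fit that is not an MRL function

Take $d=r=1$, a single cell, $\tau=2$, and piecewise affine functions of $y$ with a knot at $1$. Let the observations be $(0,1)$, $(1/3,2)$ and $(2/3,6)$. For the unconstrained minimiser $T$ of the contrast, $y+T(\cdot,y)$ is the least squares line of the $Y_i$ on the $X_i$ among subjects alive at time $y$. At $x=1/3$, this line has value $3$ for $y<1$ and value $2$ for $1\le y<2$. Formula (2) then gives the "survival probability" $\bar F_T(1|1/3)=2$.

### 4.2. Laws for which the constraint is costly

Let $d\ge2$ and $\alpha>4$, and let $k$ and $K$ achieve the maximum in (3). For $h=2^{-m}$, set

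$$s=h^{(\alpha-2k)/(2k^2+K-\alpha)},\quad \ell=sh,\quad \ell'=s^kh,\quad \delta=(\ell')^{2k},\quad N=\lceil2s^{-K}\rceil .$$

Then $s\to0$ as $m\to\infty$, and

$$\delta=h^{\alpha-g(\alpha)},\qquad \delta/N\le\delta s^K=\ell^\alpha.\tag{5}$$

Write $a=x_1/\ell$ and $b=x_2/\ell'$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Define

$$W=ab^{2k-1}-a^K\chi(x_1/\ell,x_2/\ell),$$

$$G=M\big[(b-a^k)^2+b^{2k}\big]+\eta+\frac{k^2}\eta(b-a^k)^2,$$

$$w(x,u)=\delta\Big(uG+\frac{\sin(2\pi Nu)}{2\pi N}W\Big),\qquad 0\le u\le1 .$$

With $\tau_0=\min\{\tau,(\bar e-\underline e)/2\}$, put

$$e(y|x)=\underline e+\tau_0-y+c_*w(x,y/\tau_0)\quad\text{for }y\le\tau_0,\tag{6}$$

and $e(y|x)=e(\tau_0|x)$ for $y>\tau_0$.

**Proposition 4.1.** *For any degree $r$, there are positive constants $M,\eta,c_*$, independent of $m$, such that (6) is a conditional MRL function in $\mathcal C^\alpha(L)\cap\mathcal B^{\alpha+1}(L)$ and, for $m$ large enough and every $T\in V_m$,*

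$$\|T-e\|_\infty\ge c\,h^{\alpha-g(\alpha)},\qquad\|T-e\|\ge c\,h^{\alpha+1-g(\alpha)}.$$

In this example, the hazard nearly vanishes on a short arc of the curve $b=a^k$, and oscillates in time further along that curve. A polynomial fit that follows the oscillation carries it back to the short arc, where the constraint leaves no room for it.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

We follow the usual scheme of model selection (Barron, Birgé and Massart 1999; Brunel and Comte 2011). Set $e=0$ outside $A$, and put

$$\xi_i(y)=\big(Y_i-y-e(y|X_i)\big)\mathbf 1_{\{Y_i>y,\,X_i\in A_1\}},$$

$$\nu_n(T)=\frac1n\sum_i\int_0^\tau T(X_i,y)\xi_i(y)\,dy,\qquad \|T\|_n^2=\frac1n\sum_i\int_0^\tau T^2(X_i,y)\mathbf 1_{\{Y_i>y\}}\,dy.$$

We have $\mathbb E(\xi_i(y)\mid X_i)=0$, $\mathbb E(\xi_i^2(y)\mid X_i)\le\sigma^2$ and $|\xi_i|\le\max(Y_i,\bar e)$. Moreover,

$$\Gamma_n(T)-\Gamma_n(S)=\|T-e\|_n^2-\|S-e\|_n^2-2\nu_n(T-S).\tag{7}$$

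*Study of $\Omega_n$.* The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) concerns a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$. If the expectation of the sum has smallest eigenvalue at least $a$, then the smallest eigenvalue of the sum is below $a/2$ with probability at most $D\exp(-a/(8b))$. Apply this to the Gram matrix defining $\Omega_n$ in the largest $F_m$, with $a=\bar F_0$ and $b=\phi_1/\log^2n$. We get $\mathbb P(\Omega_n^c)\le C/n$, so $\Omega_n^c$ contributes at most $C/n$ to the risk.

*Study of $\nu_n$.* Let $Z_m=\sup\{\nu_n(T):T\in S_m,\|T\|\le1\}$ and $\Phi_m(x,x')=\sum_j\varphi_j(x)\varphi_j(x')$. Enlarging $\mathcal H_n$ to $\mathbb L^2(A_2)$ gives

$$Z_m^2\le\frac1{n^2}\sum_{i,i'}\Phi_m(X_i,X_{i'})\int_0^\tau\xi_i\xi_{i'}\le\phi_1\tau\hat s^2\frac{D_m}n+U_m,$$

where $U_m$ is the contribution of $i\ne i'$. The terms of $U_m$ attached to distinct unordered pairs are centred and uncorrelated. Since $\iint\Phi_m^2=D_m$, we get $\mathbb EU_m^2\le2\tau^2\sigma^4f_1^2D_m/n^2$. Put

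$$R_n=\sum_{m\in\mathcal M_n}\Big(U_m-\phi_1\tau\bar e^2\frac{D_m}n\Big)_+ .$$

The inequality $(u-a)_+\le u^2/(4a)$ gives $\mathbb ER_n\le C\log n/n$. For every $m$, we have $8Z_m^2/\bar F_0\le\mathrm{pen}(m)+8R_n/\bar F_0$.

*Conclusion.* Fix $T\in S_m^+$, and let $\Delta=\tilde e-T\in S_{m\vee\hat m}$. On $\Omega_n$, the definition of $\hat m$ and (7) give

$$\frac{\bar F_0}4\|\Delta\|^2\le\frac12\|\Delta\|_n^2\le2\|T-e\|_n^2+2Z_{m\vee\hat m}\|\Delta\|+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

Using $2Z\|\Delta\|\le\bar F_0\|\Delta\|^2/8+8Z^2/\bar F_0$, we obtain

$$\frac{\bar F_0}8\|\Delta\|^2\le2\|T-e\|_n^2+2\,\mathrm{pen}(m)+\frac8{\bar F_0}R_n.$$

The result follows, since $\mathbb E\|T-e\|_n^2\le f_1\|T-e\|^2$ and $\mathbb E\hat s^2\le\bar e^2+\sigma^2$. The argument is unchanged with $S_m$ in place of $S_m^+$. ∎

### 5.2. Proof of Proposition 3.1

Give $\mathcal P_\rho$ the supremum norm on $J$, and its dual the dual norm $\|\cdot\|_*$. Let $\mathcal K$ be the cone of linear forms that are nonnegative on all polynomials that are nonnegative on $J$. The convex cone generated by the point evaluations on $J$ is closed, because $J$ is compact and $1\in\mathcal P_\rho$. By the bipolar theorem it equals $\mathcal K$. So every $\Lambda\in\mathcal K$ is represented by a positive measure on $J$, and $\mathcal K$ has nonempty interior.

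The following lemma is proved in Sections 5.3 and 5.4.

**Lemma 5.1.** *In cases (a) and (b), each $\Lambda\in\operatorname{int}\mathcal K$ can be represented on $\mathcal P_\rho$ by a positive measure $\mu_\Lambda$ on $B$ in such a way that*

$$|\mu_\Lambda(f)-\mu_{\Lambda'}(f)|\le C_0\|\Lambda-\Lambda'\|_*\|f\|_{C^q(B)},\tag{8}$$

*where $C_0$ depends only on $d$ and $\rho$.*

The mass of $\mu_\Lambda$ is $\Lambda(1)$. Letting $\Lambda'\to0$, we see that (8) also holds for $\Lambda'=0$, with $\mu_0=0$.

First take a finite family $f_1\le\dots\le f_N$. Let $P_j\in\mathcal P_\rho$ be a best approximation of $f_j$ in $C^q(B)$, with error $\varepsilon_j$. We claim that there are polynomials $p_1\le\dots\le p_N$ on $J$ with $\sup_J|p_j-P_j|\le C_0\varepsilon_j$.

Suppose not. As the $p_j$ range over these balls, the vectors $(p_{j+1}-p_j)_{j<N}$ form a compact convex set. This set is disjoint from the closed cone of vectors of polynomials that are nonnegative on $J$. Strict separation provides $\Lambda_1,\dots,\Lambda_{N-1}\in\mathcal K$ such that the maximum of $\sum_j\Lambda_j(p_{j+1}-p_j)$ over the balls is negative. With $\Lambda_0=\Lambda_N=0$, this reads

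$$\sum_{j=1}^N\Big[(\Lambda_{j-1}-\Lambda_j)(P_j)+C_0\varepsilon_j\|\Lambda_{j-1}-\Lambda_j\|_*\Big]<0.\tag{9}$$

After a small perturbation, $\Lambda_1,\dots,\Lambda_{N-1}$ are interior points of $\mathcal K$. Since the $f_j$ are ordered on $B$,

$$0\le\sum_{j<N}\mu_{\Lambda_j}(f_{j+1}-f_j)=\sum_{j=1}^N(\mu_{\Lambda_{j-1}}-\mu_{\Lambda_j})(f_j).$$

Write $f_j=P_j+(f_j-P_j)$ and apply (8). The last sum is then at most the left side of (9), a contradiction. This proves the claim.

For an arbitrary index set, the product of the corresponding balls is compact. Each condition $p_y\le p_{y'}$ is closed, and any finitely many of them can be satisfied. Hence all of them can be satisfied. The proposition follows with the constant $C_0+1$. ∎

### 5.3. Proof of Lemma 5.1 in case (a)

We use the principal representations of interior moment points (Karlin and Studden 1966, Chapter II). Let $\Lambda\in\operatorname{int}\mathcal K$.

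- If $\rho=2j+1$, there is a unique representing measure with atoms at $0$, at $1$ and at exactly $j$ points of $(0,1)$. This is the Gauss–Lobatto rule.
- If $\rho=2j$, then for each $i\in\{0,1\}$ there is a unique representing measure $\mu^i_\Lambda$ with atoms at $i$ and at exactly $j$ points of $(0,1)$. These are the Gauss–Radau rules.

Each such rule $\mu=\sum_l\omega_l\delta_{z_l}$ has $\rho+1$ free parameters, namely its positive weights and its interior nodes. Differentiation in these parameters gives

$$d\mu(f)=\sum_lf(z_l)\,d\omega_l+\sum_{0<z_l<1}\omega_lf'(z_l)\,dz_l.\tag{10}$$

Hermite interpolation in $\mathcal P_\rho$ at the nodes, with interior nodes counted twice, is uniquely solvable. So the map from the parameters to $\Lambda$ has an invertible differential. By the inverse function theorem and uniqueness, the parameters are smooth functions of $\Lambda$. If $Hf$ is the Hermite interpolant of $f$, then (10) takes the same value at $f$ and at $Hf$. Therefore

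$$d\mu(f)=(d\Lambda)(Hf).\tag{11}$$

List the nodes with multiplicity as $t_0\le\dots\le t_\rho$. The divided differences of $f$ of order at most $\rho-1$ are bounded by $\|f\|_{C^{\rho-1}}$. By the recurrence for divided differences, the one of order $\rho$ is bounded by $2\|f\|_{C^{\rho-1}}/(t_\rho-t_0)$. Newton's formula yields

$$\sup_J|Hf|\le C\|f\|_{C^{\rho-1}}/(t_\rho-t_0).\tag{12}$$

If $\rho$ is odd, let $\mu_\Lambda$ be the Lobatto rule, for which $t_\rho-t_0=1$.

If $\rho$ is even, note that the mean $\bar x=\Lambda(x)/\Lambda(1)$ lies in $[t_0,t_\rho]$. Thus $t_\rho-t_0\ge1/3$ for $\mu^1_\Lambda$ when $\bar x\le2/3$, and for $\mu^0_\Lambda$ when $\bar x\ge1/3$. Take a smooth $\vartheta:J\to[0,1]$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$, and put

$$\mu_\Lambda=\vartheta(\bar x)\mu_\Lambda^1+(1-\vartheta(\bar x))\mu^0_\Lambda .$$

Differentiating $\vartheta(\bar x)$ adds to $d\mu_\Lambda(f)$ a term bounded by $C\|d\Lambda\|_*\sup_J|f|$, because $|d\bar x|\le2\|d\Lambda\|_*/\Lambda(1)$ and both rules have mass $\Lambda(1)$.

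In both cases, (11) and (12) give $|d\mu_\Lambda(f)|\le C\|d\Lambda\|_*\|f\|_{C^{\rho-1}}$. Integration along a segment in the convex set $\operatorname{int}\mathcal K$ gives (8). ∎

### 5.4. Proof of Lemma 5.1 in case (b)

Call a family $(\lambda_z)$ of finite positive measures, with a finite-dimensional parameter, *regular* if the measures are supported in a fixed ball and

$$|\lambda_z(f)-\lambda_{z'}(f)|\le C|z-z'|\big(\sup|f|+\operatorname{Lip}f\big).$$

On bounded parameter sets, regularity is preserved by sums, by Lipschitz changes of parameter, by multiplication by a nonnegative Lipschitz function of $z$, and by images under affine maps whose coefficients are Lipschitz in $z$.

A regular family on a compact base of a cone extends to a regular family on the cone, by $\lambda_{tz}=t\lambda_z$. Indeed, $t$ is a linear function of $tz$, so that $|t-t'|+t|z-z'|\le C|tz-t'z'|$.

For $R\ge1$, let $\mathcal Z_d(R)$ be the cone of pairs $(\Sigma,\Theta)$ of a symmetric bilinear form and a symmetric trilinear form on $\mathbb R^d$ such that

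$$|\Theta(a,a,b)|\le R\,\Sigma(a,a)\,|b|\quad\text{for all }a,b.\tag{13}$$

It has the compact base $\{\operatorname{tr}\Sigma=1\}$. We say that $\lambda$ *has moments* $(\Sigma,\Theta)$ if $\int x\,d\lambda=0$, $\int x^{\otimes2}d\lambda=\Sigma$ and $\int x^{\otimes3}d\lambda=\Theta$.

**Lemma 5.2.** *For all $d\ge1$, $R\ge1$ and $\varepsilon_0>0$, there is a regular family on $\mathcal Z_d(R)$ with moments $(\Sigma,\Theta)$ and mass at most $\varepsilon_0\operatorname{tr}\Sigma$.*

*Proof.* It suffices to construct the family on the base, without the bound on the mass. Its homogeneous extension has mass at most $C\operatorname{tr}\Sigma$. For $\kappa\ge1$, take the measure attached to $(\Sigma,\Theta/\kappa)$, dilate it by $\kappa$ and multiply it by $\kappa^{-2}$. The result has moments $(\Sigma,\Theta)$ and mass at most $C\kappa^{-2}\operatorname{tr}\Sigma$.

We argue by induction on $d$. For $d=1$, put $\kappa=2R$ and take

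$$\frac{\Sigma}{10\kappa^2}(\delta_{2\kappa}+\delta_\kappa+\delta_{-\kappa}+\delta_{-2\kappa})+\frac\Theta{12\kappa^3}(\delta_{2\kappa}-2\delta_\kappa+2\delta_{-\kappa}-\delta_{-2\kappa}).$$

This measure is positive, is linear in $(\Sigma,\Theta)$, and has the required moments.

Let $d\ge2$. On the base, the weights proportional to $(\Sigma_{ii}-1/(2d))_+$ form a Lipschitz partition of unity. So we may work on the set where $\Sigma_{11}\ge1/(2d)$. Use the coordinates

$$u=x_1/\sqrt{\Sigma_{11}},\qquad z=(x_j-\Sigma_{1j}x_1/\Sigma_{11})_{j\ge2}.$$

This change of coordinates and its inverse are bounded and Lipschitz in $\Sigma$. After increasing $R$, we may therefore assume that $\Sigma=\operatorname{diag}(1,\Sigma')$ with $\Sigma'$ bounded.

Denote the $uuu$, $uuz$, $uzz$ and $zzz$ blocks of $\Theta$ by $\theta_0$, $t$, $H$ and $\Theta'$. Condition (13) gives

$$|\theta_0|\le R,\qquad tt^\top\le R^2\Sigma',\qquad-R\Sigma'\le H\le R\Sigma',\qquad(\Sigma',\Theta')\in\mathcal Z_{d-1}(R).\tag{14}$$

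For the second inequality, fix $b$ to be the first basis vector in (13). Polarisation gives $\Theta(a,a',b)^2\le R^2\Sigma(a,a)\Sigma(a',a')$, and we take $a'=b$.

Put $\varepsilon=1/(68R^2)$. We add up four regular families, each with zero first moment.

1. Fix measures $\gamma_\pm$ on $\mathbb R$ with moments $(\varepsilon,\pm1/2)$. Take the sum of their images under $\zeta\mapsto\zeta(1,\pm t)$. Its second moment is $2\varepsilon\operatorname{diag}(1,tt^\top)$, and its third-moment blocks are $(0,t,0,t^{\otimes3})$.

2. By induction, take measures $\lambda_\pm$ on $\mathbb R^{d-1}$ with moments $((\Sigma'\pm H/R)/8,\,0)$ and mass at most $\varepsilon$. Add atoms at the origin to make both masses equal to $\varepsilon$. Then $\delta_{4R}\otimes\lambda_++\delta_{-4R}\otimes\lambda_-$ has second moment $\operatorname{diag}(32R^2\varepsilon,\Sigma'/4)$ and third-moment blocks $(0,0,H,0)$.

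3. On the $u$-axis, take a measure with moments $(1-2\varepsilon-32R^2\varepsilon,\ \theta_0)$. The first entry is at least $1/2$, so this pair belongs to $\mathcal Z_1(2R)$.

4. On $\{u=0\}$, take a measure with moments $(\tfrac34\Sigma'-2\varepsilon tt^\top,\ \Theta'-t^{\otimes3})$. By (14), the first entry is at least $\Sigma'/2$, and
$$|(\Theta'-t^{\otimes3})(a,a,b)|\le(R+R^2|t|)\,\Sigma'(a,a)|b|.$$
As $t$ is bounded, the induction hypothesis applies.

The sum has moments $(\Sigma,\Theta)$. ∎

Now let $\rho=3$, and let $\Lambda\in\mathcal K$ satisfy $\Lambda(1)=1$. Its mean $\bar x$ and its central moments $(\Sigma,\Theta)$ are polynomial functions of $\Lambda$. They come from a probability measure on $J$, so $(\Sigma,\Theta)\in\mathcal Z_d(\sqrt d)$ and $\operatorname{tr}\Sigma\le d$.

Lemma 5.2 with $\varepsilon_0=1/d$ provides a measure with these moments and mass at most one. Complete it to a probability measure by an atom at the origin, and translate it by $\bar x$. This is a regular family of representing measures on the base $\{\Lambda(1)=1\}$ of $\mathcal K$. Its homogeneous extension satisfies (8), for a ball $B$ containing $J$ and all the supports.

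For $\rho=2$, use the same construction with $\Theta=0$. For $\rho=1$, use it with $\Sigma=0$ and $\Theta=0$. ∎

### 5.5. Proof of Proposition 4.1

*Choice of constants.* Put $M=3+4^k(2+2^K)$. By equivalence of norms and scaling, there is a constant $c_1$ with the following property. For every polynomial $\pi$ of degree at most $k\max(r,2k)$, its coefficient $\pi_K$ of degree $K$ satisfies

$$|\pi_K|\le c_1t^{-K}\sup_{[0,t)}|\pi|\quad\text{for all }t>0.\tag{15}$$

Choose $\theta\in(0,1)$ with $c_1(M+1)\theta^{k-1}\le1/4$, and put $\eta=\theta^{2k^2}$.

*Monotonicity.* We show that $|W|\le G$ everywhere. If $|a|,|b|\le1$, the cut-off equals $1$, because $\ell'\le\ell$. Then

$$|W|=|a|\,\big|b^{2k-1}-(a^k)^{2k-1}\big|\le2k|b-a^k|\le\eta+k^2(b-a^k)^2/\eta .$$

Otherwise, $Q=(b-a^k)^2+b^{2k}$ is at least $4^{-k}$, as one sees by separating the cases $|b|\ge1/2$ and $|b|<1/2$. Also $a^{2k}\le2Q+2$. Hence

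$$|W|\le a^{2k}+b^{2k}+2^K\le3Q+2+2^K\le MQ.$$

It follows that $\partial_uw=\delta(G+\cos(2\pi Nu)W)\ge0$. As $w(x,0)=0$, we also have $w\ge0$.

*Regularity.* Let $w^0$ be obtained from $w$ by replacing $W$ with $ab^{2k-1}$. It is a polynomial in $x$ of degree at most $2k$. Its coefficients are bounded uniformly in $m$ and $u$, because $\delta=(\ell')^{2k}$ and $\ell'\le\ell\le1$.

By (5), $w-w^0$ is a bounded function of $u$ times $\ell^\alpha\psi(x_1/\ell,x_2/\ell)$, where $\psi(z)=z_1^K\chi(z)$. This term is bounded in the Hölder norm of order $\alpha$. For $j\ge\alpha+1$, its $j$th difference with step $t$ has $\mathbb L^2$ norm at most

$$C\ell^{\alpha+1}\min(1,|t|/\ell)^j\le C|t|^{\alpha+1}.$$

So, for $c_*$ small enough, (6) lies between $\underline e$ and $\bar e$ and satisfies both regularity conditions. By (2), it is a conditional MRL function.

*Lower bound.* Let $T\in V_m$, and put

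$$p(x,u)=c_*^{-1}\big(\tau_0u+T(x,\tau_0u)-\underline e-\tau_0\big),\qquad 0\le u<1.$$

This function is nondecreasing in $u$, and $c_*(p-w)$ equals $T-e$ at $y=\tau_0u$. Fix a cell $I$ contained in $\{x_1,x_2<h\}$, and let

$$E=\int_0^1\sup_I|p(\cdot,u)-w^0(\cdot,u)|\,du.$$

Put $\phi(u)=1-\cos(2\pi u)$ and $\gamma(u)=\cos(2\pi Nu)$. Define two polynomials on $I$ by

$$P_0=-\int_0^1\phi'p\,du,\qquad P_1=-\int_0^1(\phi\gamma)'p\,du.$$

The functions $\phi(1\pm\gamma)$ are nonnegative and vanish at $0$ and $1$. Integration by parts and the monotonicity of $p$ give

$$|P_1|\le P_0\quad\text{on }I.\tag{16}$$

Since $N\ge2$, we have $\int\phi=1$, $\int\phi\gamma=0$ and $\int\phi\gamma^2=1/2$. Comparing $p$ with $w^0$, we obtain

$$|P_0-\delta G|\le CE,\qquad\Big|P_1-\frac\delta2ab^{2k-1}\Big|\le CNE\quad\text{on }I.\tag{17}$$

Fix the coordinates other than $x_1$ and $x_2$, if there are any. The curve $b=a^k$, $0\le a<1/s$, lies in $I$, and $ab^{2k-1}=a^K$ on it. Let $\pi(a)$ be the restriction of $P_1$ to this curve. Apply (15) with $t=1/s$ to $\pi-\delta a^K/2$. By (17),

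$$|\pi_K-\delta/2|\le Cs^KNE\le CE.$$

On the arc $0\le a<\theta$, we have $G\le(M+1)\theta^{2k^2}$. Apply (15) with $t=\theta$ to $\pi$, and use (16), (17) and $2k^2-K=k-1$. This gives

$$|\pi_K|\le c_1(M+1)\theta^{k-1}\delta+CE\le\delta/4+CE.$$

The last two displays imply $E\ge c\delta$.

Finally, $|w-w^0|\le C\delta s^K=o(\delta)$, which gives the bound in supremum norm. By equivalence of norms for polynomials on $I$ and the Cauchy–Schwarz inequality, we also have $\|p-w\|_{\mathbb L^2(I\times[0,1))}\ge c|I|^{1/2}\delta$ for large $m$. The cells considered have total volume $h^2$, so $\|T-e\|\ge ch\delta$. We conclude by (5). ∎

### 5.6. Proofs of (4) and Theorem 3.2

*Proof of (4).* The first assertion follows from $0<K-\alpha<2k^2$. The third follows by taking $k=\lfloor\alpha^{2/3}\rfloor$. For $k=3$, the ratio in (3) exceeds one when $10<\alpha<13$. For $\alpha\ge12$, choose $k\ge4$ with $2k+4\le\alpha<2k+6$. Then $\alpha-2k\ge4$ and $3(K-\alpha)>6k^2-9k-15>2k^2$, so the ratio again exceeds one.

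The lower bound in (ii) is Proposition 4.1. For the upper bounds, we may assume that $m$ is large, since $T=\underline e$ handles any finite number of levels. Write $h=2^{-m}$ and $v_y=v(\cdot,y)$.

*A reduction for Hölder classes.* Suppose that $p_y\in F_m$ is nondecreasing in $y$ and that $|p_y-v_y|\le\varepsilon$ for all $y$. Replacing $p_y$ by its right limit preserves these properties, because $v$ is right-continuous in $y$. Then $T=p_y+\varepsilon-y$ belongs to $V_m$, with $T\ge\underline e$ and $\|T-e\|_\infty\le2\varepsilon$. So it suffices to construct $p_y$ on each cell $I=x_0+h[0,1)^d$.

*Proof of (i).* If $\alpha\le1$, take $p_y=v_y(x_0)$. Otherwise let $\rho=\lceil\alpha\rceil-1$ and $f_y(z)=v_y(x_0+hz)$ for $z\in B$. For large $m$, the set $x_0+hB$ lies in $\mathcal O$. By Taylor's formula, $f_y$ is within $Ch^\alpha$ of $\mathcal P_\rho$ in $C^q(B)$. Proposition 3.1 gives the result.

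*Proof of the upper bound in (ii).* The bound $Ch^4$ follows from (i), so we prove the bound $Ch^{\alpha/2}$. On $I$, the Taylor polynomial $P_y$ of $v_y$ satisfies $|v_y-P_y|\le\varepsilon=Ch^\alpha\le1$. Let $\bar v_y$ be the mean of $v_y$ on $I$. For $y<y'$, the function $v_{y'}-v_y$ is nonnegative and lies within $2\varepsilon$ of a polynomial. By equivalence of norms,

$$\sup_I(v_{y'}-v_y)\le C(\bar v_{y'}-\bar v_y+\varepsilon).$$

The integer $j(y)=\lfloor\bar v_y/\sqrt\varepsilon\rfloor$ is nondecreasing in $y$ and lies between $0$ and $C/\sqrt\varepsilon$. Pick a point $y_j$ in each of its nonempty level sets. The polynomials $p_y=P_{y_{j(y)}}+2\varepsilon j(y)$ are nondecreasing in $y$, and $|p_y-v_y|\le C\sqrt\varepsilon$ on $I$.

*Proof of (iii).* Let $\rho=\lfloor\alpha\rfloor\le r$. Let $\Pi_j$ be the orthogonal projection, in $x$, onto the piecewise polynomials of degree $\rho$ and level $j$. Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz 1993, Chapter 6) states that

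$$\|f-\Pi_jf\|_{\mathbb L^2(A_1)}^2\le C2^j\int_0^{2^{-j}}\|\Delta_u^{\rho+1}f\|^2_{\mathbb L^2}\,du.$$

Integration in $y$ gives $\|v-\Pi_jv\|\le C2^{-j\alpha}$. If $\alpha<1$, then $\Pi_m$ is averaging over cells, and $T=\Pi_me$ has the required properties.

Let $\alpha\ge1$, and choose $\alpha'\in(\rho-1/2,\alpha)$. By Fubini's theorem, the integral $\int_0^1u^{-1-2\alpha'}\|\Delta_u^{\rho+1}v_y\|_{\mathbb L^2}^2du$ is finite for almost every $y$. For these $y$, the Sobolev embedding gives a version of $v_y$ in $C^{\rho-1}[0,1]$. These versions are ordered, and they satisfy $y+\underline e\le v_y\le\tau+\bar e$.

For a cell $I$ of level $m$, put

$$\varepsilon_I(y)=\max_{0\le i<\rho}h^i\sup_I\big|(v_y-\Pi_mv_y)^{(i)}\big|.$$

The piecewise derivatives of $\Pi_jv_y$ of order less than $\rho$ converge uniformly to those of $v_y$. Telescoping and the inverse inequality for polynomials therefore give

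$$h^{1/2}\varepsilon_I(y)\le C\sum_{j\ge m}2^{(j-m)(\rho-1/2)}\|(\Pi_{j+1}-\Pi_j)v_y\|_{\mathbb L^2(I)}.$$

By Minkowski's inequality and $\alpha\ge\rho$,

$$\sum_Ih\int_0^\tau\varepsilon_I^2(y)\,dy\le Ch^{2\alpha}.\tag{18}$$

Adjoin the constants $\underline e$ and $\tau+\bar e$ to the family $(v_y)$ as its first and last members, and apply Proposition 3.1(a) on each rescaled cell. The two constants are reproduced exactly. We obtain ordered polynomials with $\underline e\le p_y\le\tau+\bar e$ and $\sup_I|p_y-v_y|\le C\varepsilon_I(y)$. Taking right limits defines $p_y$ for every $y\in A_2$, and changes it for at most countably many of the original $y$.

It remains to ensure positivity. Call $I$ *bad* if $p_{y_0}(x)<y_0+\underline e/2$ for some $x\in I$ and some $y_0$. In that case $y_0>\underline e/2$. By monotonicity, $v_y(x)-p_y(x)\ge\underline e/4$ for almost every $y\in[y_0-\underline e/4,y_0]$. Hence $\int\varepsilon_I^2\ge c$ on a bad cell. By (18), the bad cells have total length at most $Ch^{2\alpha}$.

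Take $T=\underline e$ on the bad cells and $T=p_y-y$ on the others. Then $T\in V_m$, $T\ge\underline e/2$ and $\|T-e\|\le Ch^\alpha$. ∎

### 5.7. Proof of Corollary 3.1

Let $T\ge\underline e/2$ be given by Theorem 3.2. Let $\mathcal A_n$ denote averaging in $y$ over the intervals that define $\mathcal H_n$, and put $T_n=\mathcal A_n(y+T)-y$. Then $T_n\in S_m$, the function $y+T_n$ is nondecreasing, and $T_n\ge\underline e/2-\tau/n$. Thus $T_n\in S_m^+$ for large $n$.

Since $v$ is monotone in $y$ and bounded by $\tau+\bar e$, we have $\|\mathcal A_nv-v\|^2\le\tau(\tau+\bar e)^2/n$. As $\mathcal A_n$ is a contraction,

$$\|T_n-e\|\le\|T-e\|+Cn^{-1/2}.$$

Apply Theorem 3.1 with $2^m\asymp n^{1/(2\alpha+d)}$. For the last assertion, replace $\alpha$ by $\max(4,\alpha/2)$ in this choice. ∎

### 5.8. Proof of Theorem 3.3

Choose $m$ with $h=2^{-m}\asymp n^{-1/(2\beta+d)}$. Take $e$ from Proposition 4.1, with parameter $\alpha$ in the Hölder case and $\alpha-1$ in the Besov case. Let $X$ be uniform on $A_1$.

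By (2), (A1) holds with $\bar F_0=(\underline e/\bar e)\exp(-\tau/\underline e)$. Given $X$ and $Y\ge\tau$, the variable $Y-\tau$ is exponential with mean in $[\underline e,\bar e]$. So every conditional moment of $Y$ is bounded uniformly in $n$ and $x$.

*Coarse models.* If $j\le m$, then $\hat e_j\in V_m$. Proposition 4.1 gives $\|\hat e_j-e\|^2\ge ch^{2\beta}$ for every sample.

*Fine models.* Let $n_I$ be the number of $X_i$ in a cell $I$. There are at most $2n$ cells with levels in $\mathcal M_n$, and each has $n|I|\ge\log^2n$. By binomial tail bounds, with probability tending to one, $1\le n_I\le2n|I|$ for all of them. We condition on covariates with this property. Recall also that $\mathbb P_n(\Omega_n)\to1$.

Let $j>m$, and let $I$ be a cell of level $j$ in $\{x_1\ge1/2\}$. Put

$$\zeta_i=\int_0^\tau\xi_i(y)\,dy,\qquad\Xi_I=\sum_{X_i\in I}\zeta_i .$$

For $t\ge0$, the function $\hat e_j+t\mathbf 1_I$ belongs to $S_j^+$. On $\Omega_n$, the derivative of the contrast at $\hat e_j$ in this direction is therefore nonnegative. This means that

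$$\Xi_I\le\sum_{X_i\in I}\int_0^\tau(\hat e_j-e)(X_i,y)\mathbf 1_{\{Y_i>y\}}\,dy.$$

For large $n$, the cut-off vanishes on $I$, so $e(y|\cdot)$ is a polynomial of degree at most $2k$ there. By equivalence of norms,

$$\Xi_I\le Cn_I|I|^{-1/2}\|\hat e_j-e\|_{\mathbb L^2(I\times A_2)}.\tag{19}$$

Given the covariates, the $\zeta_i$ are independent and centred, with bounded fourth moments. On $\{Y_i\ge\tau\}$, $\zeta_i$ equals $\tau Y_i$ minus a function of $X_i$. Its conditional variance is thus at least $\bar F_0\tau^2\underline e^2$. Conditionally, we therefore have $\mathbb E\Xi_I^2\asymp n_I$ and $\mathbb E\Xi_I^4\le Cn_I^2$. Hölder's inequality gives $\mathbb E(\Xi_I)_+=\frac12\mathbb E|\Xi_I|\ge c\sqrt{n_I}$. By the Paley–Zygmund inequality, the event $\{\Xi_I\ge c\sqrt{n_I}\}$ has conditional probability bounded away from zero.

These events are conditionally independent over the $2^{jd-1}$ cells considered. By Chebyshev's inequality, a fixed positive fraction of them occur, except with probability at most $C2^{-jd}$. The sum of these probabilities over $j>m$ tends to zero.

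On $\Omega_n$, (19) shows that each cell whose event occurs contributes at least $c|I|/n_I\ge c/(2n)$ to the squared error. Hence, with probability tending to one,

$$\|\hat e_j-e\|^2\ge c\,2^{jd}/n\ge c\,h^{-d}/n\quad\text{for all }j\in\mathcal M_n\text{ with }j>m.$$

Both $h^{2\beta}$ and $h^{-d}/n$ are of order $n^{-2\beta/(2\beta+d)}$, which ends the proof. ∎
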